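# Bayesian Sampling of DAGs with Candidate Parents: Optimal Space and Near-Linear Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give data structures for sampling directed acyclic graphs, DAGs, by partition Markov chain Monte Carlo when each of the $n$ nodes has $K$ candidate parents. Viinikka, Hyttinen, Pensar, and Koivisto obtained constant-time access to the required score sums after $O(3^K n)$ preprocessing time. We reduce this time to $O(2^K K n)$, nearly linear in the number of local scores, and the space to $O(2^K n)$, which is optimal. We also remove the factor $3^K$ from the generation of DAGs and make the cost per DAG depend on its number of edges. Our bounds account for finite precision and need no assumption on how often catastrophic cancellation occurs. The main idea is to order the subsets of candidates so that the fast zeta transform can be run on the leading digits of differences between neighbors.

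## 1 Introduction

Bayesian inference about a causal structure requires averaging over directed acyclic graphs (DAGs). Exact summation and sampling have become faster in recent years [9, 10, 17], but the running times of these algorithms are exponential in the number of nodes $n$. Larger networks are commonly handled by Markov chain Monte Carlo (MCMC). Partition MCMC [11] moves between ordered partitions of the nodes, and it evaluates a state by computing one sum of local scores per node. Kuipers et al. [12] restricted each node to $K$ candidate parents and tabulated all its $3^K$ possible sums.

Viinikka et al. [18] improved this scheme in their method *Gadget*. Each sum is the difference of two entries of a zeta transform, and the transform has only $2^K$ entries. However, local scores can differ by many orders of magnitude, so the subtraction may cancel all significant digits. *Gadget* therefore still computes all $3^K$ sums per node and stores the problematic ones. Its stated space bounds assume that their total number $m$ is $O(2^K n)$. To generate DAGs from partitions, it builds another table of size $3^K$, and it resorts to enumeration when cancellation occurs there.

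Other techniques accelerate the sums by visiting high scores first [5, 14] or, more recently, by pruning parent sets [16]; see Nikzad and Koivisto [15] for a review. Their gains depend on the scores. To our knowledge, the bounds of Viinikka et al. have remained the best for constant-time access. We improve them as shown in Table 1, by answering the following questions.

**Q1** *Can constant-time score sums be prepared without visiting all of them?* If one gives up constant time, base 2 is easy to reach. Unrolling a recurrence of Viinikka et al. [18, Suppl. A.2] gives $O(2^K K^2)$ preprocessing time and $O(2^K K)$ space per node, and $O(K)$ time per sum. We save a factor of $K$ in all three measures at once. Thus a guaranteed relative error costs, asymptotically, no more than the unprotected subtraction.

**Q2** *How fast can DAGs be generated from partitions?* We run our construction backwards to sample parent sets exactly. A DAG costs $O(Kn)$ expected time, and only $O(n\log K)$ if the DAGs have $O(n)$ edges on average.

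**Q3** *How much room for improvement is left?* We show that the space of our preprocessing is optimal and that its time is within a factor $O(K)$ of optimal. We also show that $m$ can be $\Theta(3^K n)$, so the worst-case space during the simulation improves exponentially as well.

**Table 1:** Requirements for $n$ nodes with $K$ candidates each. Here $\bar s$ is the expected average indegree of the generated DAGs, and $\varphi(s):=(s+1)\log_2\frac{2(K+1)}{s+1}=O(K)$. The last row excludes the space taken by the input scores.

| Task | Space | Time | Previous work [18] |
|---|---|---|---|
| Preprocessing | $O(2^K n)$ | $O(2^K K n)$ | $O(3^K+2^K n+m)$ space, $O(3^K n)$ time |
| Simulation step | $O(2^K n)$ | $O(n)$ | $O(2^K n+m)$ space, $O(n)$ time |
| Sampling $r$ DAGs | $O(2^K+nr)$ | $O(2^K K n+\varphi(\bar s)\,nr)$ | $O(3^K+Knr)$ space, $O(3^K n+Knr)$ time |

Several of our tools are standard. Grouping weights by magnitude is common in weighted sampling [1, 8], and the representation of ultrametrics by trees is classical [6]. Our main contributions are the fast construction of a suitable order on the subsets (Lemma 4) and the transform that operates on it in both directions (Lemmas 6 and 8).

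## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$, with $[0]=\emptyset$. We write $X-j$ for $X\setminus\{j\}$ and $X+j$ for $X\cup\{j\}$.

Each node $i\in[n]$ has a set $C_i$ of $K$ candidate parents and a given *local score* $\pi_i(S)\ge0$ for every $S\subseteq C_i$. The posterior probability of a DAG is proportional to $\prod_i\pi_i(\mathit{pa}(i))$. As in the analysis of Viinikka et al., all parents must be candidates.

The *root-partition* $R=R_1R_2\cdots R_k$ of a DAG is obtained by repeatedly removing the set of all parentless nodes. With $R_{1,t}:=R_1\cup\dots\cup R_t$, the DAGs with root-partition $R$ have total score [11, 18]
$$
\pi(R)=\prod_{i\in R_1}\pi_i(\emptyset)\,\prod_{t=2}^k\prod_{i\in R_t}\tau_i(R_{1,t-1}\cap C_i,\;R_{t-1}\cap C_i),
\qquad
\tau_i(U,T):=\sum_{S\subseteq U:\,S\cap T\ne\emptyset}\pi_i(S). \tag{1}
$$
We call a pair $(U,T)$ with $T\subseteq U\subseteq C_i$ a *query*, and the sets $S$ in its sum *admissible*. Given $R$, the parent sets of the non-root nodes are independent. Each is an admissible set for the node's query, drawn with probability proportional to its score.

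We use a word RAM with the usual constant-time operations and access to random words. The word length $W$ suffices to address the input and output; in particular, $W\ge K+\log_2 n$. Space is counted in words. A score is a binary floating-point number whose mantissa and exponent have $O(W)$ bits, and "exact" refers to these given scores. The exponents can be far too large for the scores to be expanded into integers.

A subset of $C_i$ is a bit vector that fits in one word. This alone explains the space term $nr$ in place of $Knr$ in Table 1. Like Viinikka et al., we charge a simulation step for its score evaluations. Drawing the proposal and forming the bit vectors of its queries are the same in both methods and are not counted; forming them from scratch takes $O(Kn)$ time. A sampled partition is stored together with its queries.

We need one result from the literature. An array of $L$ numbers can be preprocessed in $O(L)$ time and space so that the position of a maximum in any subarray is found in $O(1)$ time [2]. By breaking ties by position, such *range maximum queries* give both the leftmost and the rightmost maximum.

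## 3 Sampling directed acyclic graphs

### 3.1 Outline

We keep the three phases of *Gadget* and replace their data structures (Algorithm 1).

> **Algorithm 1** Sampling DAGs
>
> 1. *Preprocessing.* For each node, group the scores into levels, order the subsets of its candidates, and run the zeta transform on differences along this order.
> 2. *Markov chain simulation.* Run partition MCMC. Decide each acceptance from approximate score sums, refining them when the decision is in doubt.
> 3. *Postprocessing.* For each node in turn, undo the transform one pass at a time, drawing the node's parent sets for all stored partitions along the way.

Most of the work concerns a single node. We then identify its candidates with $[K]$ and write $w$ for $\pi_i$ and $\tau$ for $\tau_i$.

**Theorem 1.** *Let $b=O(W)$ be a nonnegative integer. Given $w$, one can deterministically build, in $O(2^K K)$ time and $O(2^K)$ space, a data structure with the following properties.*

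*(a) For any query it returns, in $O(1)$ worst-case time, a number $H$ with $H\le\tau(U,T)\le(1+2^{-b})H$.*

*(b) For any $r$ queries with positive sums, it draws independent admissible sets $S_1,\dots,S_r$, one per query, with probabilities exactly proportional to $w$. This takes $O(2^K+r)$ space and $O\big(2^K K+\sum_q\mathbb E\,\varphi(|S_q|)\big)$ expected time.*

*(c) With $O(2^K K)$ space and the same bound on the construction time, the queries in (b) may arrive one at a time, each taking $O(\mathbb E\,\varphi(|S_q|))$ expected time.*

**Theorem 2.** *The bounds in Table 1 hold for all nonnegative scores. Preprocessing is deterministic, and the other two time bounds hold in expectation. The chain is simulated with its exact transition probabilities, and each DAG is drawn exactly from the posterior given its root-partition.*

The rest of this section proves the two theorems, phase by phase.

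### 3.2 Preprocessing

**Levels.** Let $p=O(W)$ bound the mantissa length, so that a score in $[2^x,2^{x+1})$ is a multiple of $2^{x-p}$. Put $B:=K+b$. For a *shift* $\sigma\in\{0,B\}$, partition the positive reals into the windows $[c,2^{2B}c)$, where $c=2^{\sigma+2Bh}$ and $h\in\mathbb Z$. Number the windows that contain a score by $1,2,\dots$ in increasing order, and let $c_\ell$ be the lower end of window $\ell$.

If $w(S)$ lies in window $\ell$, define its *level* and *coefficient* by
$$
\lambda(S):=\ell,\qquad a(S):=2^p\,w(S)/c_\ell .
$$
If $w(S)=0$, put $\lambda(S):=a(S):=0$. Levels are at most $2^K$, and coefficients are integers of $O(W)$ bits. Both are obtained in $O(2^K K)$ time by sorting the scores.

For a query, let $\ell$ be the highest level of an admissible set, or $0$ if there is none. Let $A$ be the sum of the coefficients of the admissible sets on level $\ell$. Clearly, $\tau(U,T)=0$ if and only if $\ell=0$.

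**Lemma 3.** *If $\tau(U,T)>0$, then $A\ge2^{p+B}$ for at least one of the two shifts. For any such shift, $H:=2^{-p}c_\ell A$ satisfies $H\le\tau(U,T)\le(1+2^{-b})H$.*

*Proof.* Every positive number lies in the upper part $[2^Bc,2^{2B}c)$ of its window for one of the shifts. Applying this to the largest admissible score gives the first claim. The number $H$ is the total admissible score on level $\ell$. The lower levels contribute at most $2^Kc_\ell\le2^{K-B}H$. ∎

So it suffices to compute $\ell$ and $A$ exactly, for both shifts. From now on we fix a shift.

**A distance between subsets.** For $X,Y\subseteq[K]$, define
$$
d(X,Y):=\max\{\lambda(S): S\text{ is a subset of exactly one of }X\text{ and }Y\},
$$
where an empty maximum is $0$. For all $X,Y,Z$,
$$
d(X,Y)\le\max\{d(X,Z),\,d(Z,Y)\}, \tag{2}
$$
$$
d(X\cap Z,\,Y\cap Z)\le d(X,Y). \tag{3}
$$
Indeed, a set $S$ that distinguishes $X$ from $Y$ distinguishes one of them from $Z$. A set that distinguishes $X\cap Z$ from $Y\cap Z$ lies in $Z$, and so it distinguishes $X$ from $Y$.

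The admissible sets are the subsets of $U$ that are not subsets of $U\setminus T$. Hence the level of a query is $\ell=d(U,U\setminus T)$. For $j\in X$ we abbreviate
$$
\delta(X,j):=d(X,X-j)=\max\{\lambda(S):j\in S\subseteq X\},
$$
which is nondecreasing in $X$.

The *gaps* of a list $X_1,\dots,X_L$ of distinct sets are the numbers $\gamma_u:=d(X_{u-1},X_u)$. Call the list *aligned* if
$$
d(X_s,X_t)=\max_{s<u\le t}\gamma_u\qquad\text{for all }s<t .
$$
A sublist of an aligned list is aligned, because each of its gaps is the maximum of the original gaps it spans. Given an aligned list with its gaps, an array of positions and a range maximum query yield the distance between any two members in $O(1)$ time.

For example, let $K=2$, $w(\{1\})=1$, and $w(\{2\})=\varepsilon$, the other scores being zero. If $\varepsilon$ is tiny, then $\{1\}$ has level 2 and $\{2\}$ has level 1. The list $\emptyset,\{2\},\{1\},\{1,2\}$ is aligned, with gaps $1,2,1$. The subset sums of the last two sets, $1$ and $1+\varepsilon$, would cancel in a subtraction. We will instead store their difference, on its own level.

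**Lemma 4.** *An aligned list of all subsets of $[K]$, with its gaps, can be computed in $O(2^K K)$ time and $O(2^K)$ space.*

*Proof.* Let $\theta(X):=\min_{j\in X}\delta(X,j)$, with $\theta(\emptyset):=\infty$. If $j\in X\setminus Y$, then no set containing $j$ is a subset of $Y$. Therefore
$$
d(X,Y)\ge\theta(X)\qquad\text{whenever }X\not\subseteq Y. \tag{4}
$$
We grow a tree rooted at $\emptyset$, in which every other set $X$ is attached to a *predecessor* $X'$ satisfying
$$
X'\subsetneq X,\qquad d(X,X')=\theta(X)<\theta(X'). \tag{5}
$$
Round $k=1,\dots,K$ attaches the sets of size $k$ and then produces an aligned list of all sets of size at most $k$. Thus, in round $k$, distances between sets of size less than $k$ are available in constant time.

*Attaching a set.* Let $|X|=k$. For distinct $i,j\in X$, let $\beta$ be the highest level of a subset of $X$ that contains both. Then
$$
\delta(X,i)=\max\{\beta,\ \delta(X-j,i)\},\qquad \delta(X,j)=\max\{\beta,\ \delta(X-i,j)\}.
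$$
So $\delta(X-j,i)\le\delta(X-i,j)$ implies $\delta(X,i)\le\delta(X,j)$, and we can make this comparison without knowing $\beta$. A scan with $k-1$ such comparisons finds an element $j^*$ that minimizes $\delta(X,\cdot)$. A proper subset of $X$ containing $j^*$ misses some other element, so
$$
\theta(X)=\max\Big\{\lambda(X),\ \max_{i\in X-j^*}\delta(X-i,\,j^*)\Big\}.
$$
Now start from $Y:=X-j^*$ and replace $Y$ by its predecessor as long as $\theta(Y)\le\theta(X)$. This ends within $k$ steps. The final $Y$ has $d(X,Y)\le\theta(X)$ by (2) and (5), with equality by (4). Thus $X':=Y$ satisfies (5). Attaching $X$ took $O(K)$ time.

*Distances in the tree.* Label the edge between $X$ and $X'$ by $\theta(X)$. We claim that the distance between two sets is the largest label on the path between them. Insert the sets one by one in order of size. When $X$ is inserted it is a leaf, and every earlier set $Y$ has $X\not\subseteq Y$. By (2) and (4),
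$$
d(X,Y)\le\max\{\theta(X),\,d(X',Y)\}\le\max\{\theta(X),\,d(X,Y)\}=d(X,Y).
$$
So $d(X,Y)=\max\{\theta(X),d(X',Y)\}$, and the claim follows by induction.

*Listing the tree.* List the sets in preorder, visiting the successors of each set in nondecreasing order of $\theta$. Let $s<t$. Let $Z$ be the lowest common ancestor of $X_s$ and $X_t$, and let $Y$ be the successor of $Z$ whose subtree contains $X_t$.

The sets $X_{s+1},\dots,X_t$ include $Y$, and all of them lie in the subtrees of $Y$ and of earlier successors of $Z$. The same holds for the sets other than $Z$ on the path between $X_s$ and $X_t$. Since $\theta$ decreases away from the root, its maximum over either collection is $\theta(Y)$. Hence
$$
d(X_s,X_t)=\max_{s<u\le t}\theta(X_u).
$$
Taking $s=t-1$ shows that $\gamma_t=\theta(X_t)$. So the list is aligned.

The labels are integers between $0$ and $2^K$. With counting sort, listing the tree and rebuilding the range maximum structure take $O(2^K)$ time per round. Only the latest list is kept. ∎

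**Tables of differences.** We can now evaluate $d$ in constant time, and it remains to compute $A$. For $0\le k\le K$, define
$$
g_k^\ell(X):=\sum_{X\setminus[k]\,\subseteq\, S\,\subseteq\, X:\ \lambda(S)=\ell}a(S).
$$
Then $A=g_K^\ell(U)-g_K^\ell(U\setminus T)$. These functions are the stages of the fast zeta transform [19] of level $\ell$:
$$
g_k^\ell(X)=g_{k-1}^\ell(X-k)+\mathbf 1_{k\in X}\;g_{k-1}^\ell(X). \tag{6}
$$
There may be $2^K$ levels, so we cannot afford one transform per level.

Say that $X$ and $Y$ are in the same *$k$-face* if $X\setminus[k]=Y\setminus[k]$. In that case, a set that contributes to just one of $g_k^\ell(X)$ and $g_k^\ell(Y)$ is a subset of just one of $X$ and $Y$. Thus
$$
g_k^\ell(X)=g_k^\ell(Y)\qquad\text{if $X$ and $Y$ are in the same $k$-face and }\ell>d(X,Y). \tag{7}
$$
A *difference table* $D_k$ is a structure of size $O(2^K)$ that returns $g_k^\ell(X)-g_k^\ell(Y)$ in $O(1)$ time, for any $X,Y$ in the same $k$-face and any $\ell\ge d(X,Y)$.

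**Lemma 5.** *Given the list of Lemma 4, a table $D_k$ can be built in $O(2^K)$ time and space from at most $2^K$ values $g_k^\ell(X)-g_k^\ell(Y)$, each with $X,Y$ in the same $k$-face and $\ell=d(X,Y)$.*

*Proof.* Split the list into its $k$-faces by a stable counting sort. Each face becomes an aligned list $X_1,X_2,\dots$, whose gaps $\gamma_u$ we compute and prepare for range maximum queries. For each position $u\ge2$, store
$$
h_u:=g_k^{\gamma_u}(X_u)-g_k^{\gamma_u}(X_{u-1}).
$$
Concatenate the faces, and also store the sum $\Sigma_u$ of all $h_v$ with $v\le u$ and $\gamma_v=\gamma_u$. One scan with a counter per level computes these sums. They are signed integers of $O(W)$ bits.

Consider $X_s$ and $X_t$ in one face, with $s<t$. If $\ell>d(X_s,X_t)$, the answer is zero by (7). Otherwise $\ell$ is the largest gap at positions $s+1,\dots,t$. Let $u$ and $v$ be the first and last of these positions that attain it. Write the requested difference as a telescoping sum along the list. By (7), the steps with smaller gaps vanish, so
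$$
g_k^\ell(X_t)-g_k^\ell(X_s)=\Sigma_v-\Sigma_u+h_u .
$$
The right-hand side is found in $O(1)$ time. ∎

**Lemma 6.** *The table $D_K$ can be built in $O(2^K K)$ time and $O(2^K)$ space.*

*Proof.* We build $D_0,D_1,\dots,D_K$ in turn, keeping only the last two. The $0$-faces are singletons, so $D_0$ is trivial.

Along with $D_k$, we keep for every $X$ the number
$$
\mu_k(X):=\max\{\lambda(S):X\setminus[k]\subseteq S\subseteq X\}
$$
and the value of $g_k^\ell(X)$ at $\ell=\mu_k(X)$. This gives $g_k^\ell(X)$ for all $\ell\ge\mu_k(X)$, since it is zero on higher levels. For $k=0$ the pair is $(\lambda(X),a(X))$. For $k\ge1$ we have $\mu_k(X)=\max\{\mu_{k-1}(X-k),\mu_{k-1}(X)\}$, so (6) gives the new pair in constant time.

Suppose stage $k-1$ is available. Let $X,Y$ be in the same $k$-face and let $\ell=d(X,Y)$. By (6),
$$
g_k^\ell(X)-g_k^\ell(Y)=\big(g_{k-1}^\ell(X-k)-g_{k-1}^\ell(Y-k)\big)+\big(\mathbf 1_{k\in X}\,g_{k-1}^\ell(X)-\mathbf 1_{k\in Y}\,g_{k-1}^\ell(Y)\big).
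$$
The sets $X-k$ and $Y-k$ are in the same $(k-1)$-face, and their distance is at most $\ell$ by (3). So $D_{k-1}$ gives the first bracket. For the second there are three cases.

- If $k$ is in neither set, the bracket is zero.
- If $k$ is in both, then $X$ and $Y$ are in the same $(k-1)$-face, and $D_{k-1}$ gives the bracket.
- If $k$ is in just one, say $X$, then every $S$ with $X\setminus[k-1]\subseteq S\subseteq X$ contains $k$ and is not a subset of $Y$. Hence $\mu_{k-1}(X)\le\ell$, and the stored pair gives $g_{k-1}^\ell(X)$.

Thus each value needed in Lemma 5 takes $O(1)$ time, and each stage takes $O(2^K)$ time. ∎

All this arithmetic is exact, so no error accumulates over the $K$ stages. Lemmas 3, 4, and 6 prove Theorem 1(a). Applying it to every node gives the first row of Table 1.

### 3.3 Markov chain simulation

By (1) and Theorem 1(a), we can evaluate $\pi(R)$ in $O(n)$ worst-case time, with relative error $O(n2^{-b})$ when $b\ge W$. We next make the simulation exact. We use the classical device of comparing a random number with increasingly tight bounds [4].

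*Gadget* couples a fixed number $M$ of chains, with targets $\pi^{k/M}$ for $k\in[M]$. Each of its acceptance probabilities has the form $\min\{1,\beta^{1/M}\}$. Here $\beta$ is a quotient of products of $O(n)$ scores or score sums and $O(1)$ proposal probabilities. We take the latter as given, as ratios of integers of $O(n)$ words. The current states have positive score.

**Lemma 7.** *With a suitable $b=2W+O(1)$, an event of probability exactly $\min\{1,\beta^{1/M}\}$ can be generated in $O(n)$ expected time.*

*Proof.* Theorem 1(a) recognizes zero sums, so assume $\beta>0$. Let $\xi$ be uniform on $[0,1]$. We must decide whether $\xi^M<\beta$.

In stage $s=1,2,\dots$, compute bounds $\beta^-\le\beta\le\beta^+\le(1+2^{-sW})\beta^-$. Reveal the first $sW$ bits of $\xi$, which confine it to an interval $[\xi^-,\xi^+]$. Accept if $(\xi^+)^M\le\beta^-$, reject if $(\xi^-)^M\ge\beta^+$, and otherwise continue. We continue only if $\beta^-<1$ and
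$$
(\beta^-)^{1/M}-2^{-sW}<\xi<(\beta^-)^{1/M}+2\cdot2^{-sW},
$$
which has probability at most $3\cdot2^{-sW}$.

Since $n\le2^W$, it suffices in stage $s$ to obtain each factor, and to perform each multiplication and division, with relative error $2^{-(s+1)W-O(1)}$. Stage 1 uses Theorem 1(a) and takes $O(n)$ time. Later stages add up the nonnegative terms of each sum directly, with $O(sW)$-bit mantissas, in $O(2^K ns^2)$ time. As $W\ge K$, the expected time is
$$
O(n)+\sum_{s\ge2}2^{-(s-1)W}\,O(2^K ns^2)=O(n). \qquad ∎
$$

This gives the second row of Table 1. Stage $s$ needs $O(s)$ additional words, so the expected extra space is constant.

### 3.4 Postprocessing

We draw a parent set by retracing the zeta transform. The intermediate tables have been discarded, but we can recover them because their entries are exact.

We also need some single values of $g_k^\ell$. Let
$$
\nu_k(X):=\min\{\delta(X,j):j\in X\setminus[k]\},
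$$
where an empty minimum is $\infty$. Every set that contributes to $g_k^\ell(X)$ contains $X\setminus[k]$, so $g_k^\ell(X)=0$ for $\ell>\nu_k(X)$. The *value table* $F_k$ stores $\nu_k(X)$ for every $X$ and, when this is finite, the value of $g_k^\ell(X)$ at $\ell=\nu_k(X)$. It thus gives $g_k^\ell(X)$ for all $\ell\ge\nu_k(X)$. The table $F_K$ is trivial.

**Lemma 8.** *From $D_k$ and $F_k$, one can build $D_{k-1}$ and $F_{k-1}$ in $O(2^K)$ time and space.*

*Proof.* If $k\notin X$, then $g_{k-1}^\ell(X)=g_k^\ell(X)$ and $\nu_{k-1}(X)=\nu_k(X)$, so the required values are read directly. If $k\in X$, then (6) gives
$$
g_{k-1}^\ell(X)=g_k^\ell(X)-g_k^\ell(X-k). \tag{8}
$$

For $D_{k-1}$, let $Y$ be in the same $(k-1)$-face as $X$, so that $k\in Y$, and let $\ell=d(X,Y)$. By (8), we obtain $g_{k-1}^\ell(X)-g_{k-1}^\ell(Y)$ by applying $D_k$ to the pairs $(X,Y)$ and $(X-k,Y-k)$. The second call is valid by (3). Lemma 5 then gives $D_{k-1}$.

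For $F_{k-1}$, let $\ell:=\nu_{k-1}(X)=\min\{\delta(X,k),\nu_k(X)\}$. If $\ell=\delta(X,k)$, then (8) is one call to $D_k$. Otherwise $\ell=\nu_k(X)\ge\nu_k(X-k)$, by the monotonicity of $\delta$, and $F_k$ gives both terms of (8). ∎

**Sampling from the top level.** Fix a query $(U,T)$ with a positive sum, a shift as in Lemma 3, and the corresponding $\ell$ and $A$. For $P\subseteq U\setminus[e]$, let $N(P,e)$ be the sum of $a(S)$ over the admissible sets $S$ on level $\ell$ with $S\setminus[e]=P$. Thus $N(\emptyset,K)=A$.

**Lemma 9.** *For $P\subseteq U\setminus[k]$ and $0\le e\le k$, the tables $D_k$ and $F_k$ give $N(P,e)$ in $O(1)$ time.*

*Proof.* Let $X:=P\cup(U\cap[e])$. Then $g_k^\ell(X)$ sums over the level-$\ell$ sets $S\subseteq U$ with $S\setminus[e]=P$.

If $P$ contains some $j\in T$, all these sets are admissible and $N(P,e)=g_k^\ell(X)$. The table $F_k$ gives this value, because $\nu_k(X)\le\delta(X,j)\le\delta(U,j)\le\ell$.

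Otherwise $N(P,e)=g_k^\ell(X)-g_k^\ell(X\setminus T)$, and the two sets are in the same $k$-face. They are the intersections of $U$ and $U\setminus T$ with $X$, so their distance is at most $\ell$ by (3). Hence $D_k$ gives the value. ∎

We *decode* an integer $z\in[A]$ into a set as follows. Start with $P:=\emptyset$ and $k:=K$. Find the least $e\in\{0,\dots,k\}$ with $N(P,e)\ge z$. If $e=0$, output $P$. Otherwise replace $(P,k,z)$ by $(P+e,\ e-1,\ z-N(P,e-1))$ and repeat.

The increment $N(P,e)-N(P,e-1)$ equals $N(P+e,e-1)$ if $e\in U$, and it is zero otherwise. Moreover, $N(P,0)$ equals $a(P)$ if $P$ is admissible on level $\ell$, and it is zero otherwise. By induction on $k$, every set $S$ counted by $N(P,k)$ is produced by exactly $a(S)$ values $z\in[N(P,k)]$.

Since $N(P,e)$ is nondecreasing in $e$, we can find $e$ by a doubling search downwards from $k$ [3]. This takes $O(\log(2(k-e+1)))$ time. Producing $S$ takes $|S|+1$ searches, over which the numbers $k-e+1$ add up to $K+1$. By the concavity of the logarithm, the total time is $O(\varphi(|S|))$.

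**Including the lower levels.** To draw from the exact distribution, repeat the following trial until it produces a set.

1. Draw $z$ uniformly from $[A+2^{K+p}]$. If $z\le A$, output the decoding of $z$.
2. Otherwise draw $S\subseteq[K]$ uniformly. If $S$ is admissible and $\lambda(S)<\ell$, output it with probability $w(S)/c_\ell$, which is less than $1$.

Whatever its level, an admissible set $S$ is output in one trial with probability
$$
\frac{2^p\,w(S)/c_\ell}{A+2^{K+p}},
$$
which is proportional to $w(S)$. Since $A\ge2^{p+B}\ge2^{K+p}$, a trial succeeds with probability at least $1/2$. Apart from decoding, a trial takes $O(1)$ expected time: we draw $z$ by rejection, and toss the coin by comparing random bits with the binary expansion of its bias. Storing all the tables of Lemma 8, for both shifts, now proves Theorem 1(c).

**Sampling in a batch.** Given $r$ queries, first run the trials for all of them, postponing the decoding. Then handle the two shifts in turn. Keep the pending states $(P,k,z)$ in buckets indexed by $k$, and produce the tables $D_k$ and $F_k$ for $k=K,K-1,\dots,0$. While stage $k$ is available, each state in bucket $k$ performs one search, and then either finishes or moves to bucket $e-1$. Only a constant number of stages are in memory at any time. This proves Theorem 1(b).

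To generate $r$ DAGs, we treat one node at a time and reuse the space, following the transposition trick of Viinikka et al. [18]. Since $\varphi$ is concave, the $nr$ parent sets take $O(\varphi(\bar s)\,nr)$ expected time in total, in addition to $O(2^K K)$ per node. This gives the third row of Table 1 and completes the proof of Theorem 2.

## 4 Lower bounds

### 4.1 Space and time

Even crude approximations of the score sums require the space we use.

**Proposition 10.** *Any representation from which all score sums can be recovered within a factor of 2 takes at least $(2^K-1)n$ words in the worst case. Any deterministic algorithm that constructs one takes $\Omega(2^K n)$ time.*

*Proof.* For each node and each nonempty $S$, choose any $x(S)\in\{0,\dots,2^W-1\}$. Put
$$
w(S):=2^{4x(S)+\Lambda|S|},\qquad \Lambda:=2^{W+2}+K .
$$
The exponents have $O(W)$ bits. Every nonempty proper subset of $S$ has score at most $2^{-K}w(S)$, so $w(S)\le\tau(S,S)\le2w(S)$. An approximation of $\tau(S,S)$ within a factor of 2 lies in $[w(S)/2,\,4w(S)]$, and so it determines $x(S)$. The representation thus distinguishes $2^{(2^K-1)nW}$ inputs.

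For the time bound, let all nonempty sets have score zero. If the algorithm leaves one of these scores unread, we may change it to $1$, which changes some $\tau_i(C_i,C_i)$ from $0$ to $1$. ∎

We do not show that the remaining factor $K$ is necessary, but removing it would speed up the zeta transform itself. For $W$-bit integer scores and $b=W+K+1$, rounding the answer of Theorem 1(a) gives $\tau(U,U)$ exactly. The entire transform $U\mapsto w(\emptyset)+\tau(U,U)$ then follows in $O(2^K)$ further time.

### 4.2 The number of cancellations

The assumption $m=O(2^K n)$ can fail on simple inputs. Write $\zeta(U):=\sum_{S\subseteq U}w(S)$. *Gadget* stores $\tau(U,T)$ when the relative difference of $\zeta(U)$ and $\zeta(U\setminus T)$ is below a threshold such as $2^{-32}$ [18, Suppl. A.2].

Let $w(S):=\varepsilon^{|S\setminus\{1\}|}$, where $\varepsilon$ is a power of two below $2^{-32}/K$. If $1\in U\setminus T$ and $T\neq\emptyset$, then
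$$
0<\frac{\tau(U,T)}{\zeta(U)}=1-(1+\varepsilon)^{-|T|}\le K\varepsilon<2^{-32}.
$$
There are $3^{K-1}-2^{K-1}$ such queries. With these scores at every node, $m=\Theta(3^K n)$.

## 5 A variant for ordinary floating-point arithmetic

Our tables use integers that are several words long. If $O(K)$ time per query is acceptable, a much simpler tree avoids catastrophic cancellation with one number and one index per subset. It rests on the minimum-degree peeling known from graph algorithms [13].

**Proposition 11.** *Consider round-to-nearest arithmetic with unit roundoff $\epsilon\le1/(4K)$ and no overflow or underflow. After $O(2^K K^2)$ operations in $O(2^K)$ space, any $\tau(U,T)$ can be evaluated in $O(K)$ operations with relative error $O(K^2\epsilon)$.*

*Proof.* For each $j$ in turn, compute the fast zeta transform of $S\mapsto w(S+j)$ over the subsets of $[K]-j$. For every $X\ni j$, this gives a number $\eta(X,j)$ that approximates $\tau(X,\{j\})$ with relative error at most $2K\epsilon$. Rounded addition is monotone, so $\eta(X,j)$ is nondecreasing in $X$.

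For each nonempty $X$, retain only $\min_j\eta(X,j)$ and an index $j(X)$ that attains it. To *peel* $X$ is to replace it by $X-j(X)$. The stored number approximates the resulting decrease of $\zeta$.

Let $T\ne\emptyset$, and put $\vartheta:=\max_{j\in T}\eta(U,j)\le2\tau(U,T)$. Call a set $Z$ *heavy* if $\eta(Z,j)>\vartheta$ for all $j\in Z$. By monotonicity, a union of heavy sets is heavy, so $U$ has a largest heavy subset $Z$, possibly empty. Again by monotonicity, $Z\subseteq U\setminus T$.

If $Z\subsetneq X\subseteq U$, then $X$ is not heavy. Its stored number is therefore at most $\vartheta$, and $j(X)\notin Z$. Thus repeated peeling leads to $Z$ from both $U$ and $U\setminus T$.

Starting from these two sets, peel a larger one until they coincide. Neither passes below $Z$. Add the stored numbers met on the way from $U$, and subtract those met on the way from $U\setminus T$. With exact terms, the result would be $\zeta(U)-\zeta(U\setminus T)=\tau(U,T)$. There are at most $2K$ terms, each at most $2\tau(U,T)$. Their errors and the rounding errors of the summation therefore total $O(K^2\epsilon)\,\tau(U,T)$. ∎

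## 6 Concluding remarks

We have shown that partition MCMC with $K$ candidate parents needs no table or computation of size $3^K$. Accurate score sums are available in constant time from a structure of optimal size, built in the asymptotic time of the fast zeta transform. The same structure supports exact acceptance decisions and exact sampling of parent sets. The chain itself is unchanged, so our results say nothing about its mixing time. We have not measured the constant factors experimentally.

Theorem 1(c) also applies to moves that resample parent sets during the simulation, such as edge reversal [7] and its recent extensions [15]. A required parent $j$ corresponds to $T=\{j\}$. The unconstrained case is obtained by adding a dummy candidate to every parent set and requiring it. This takes $O(2^K K n)$ space, whereas keeping the sampling tables of Viinikka et al. takes $O(3^K n)$. We leave open whether parent sets can be drawn one at a time, in $O(K)$ time each, using only $O(2^K)$ space per node.

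## References

[1] P. Afshani and J. M. Phillips. Independent range sampling, revisited again. In *SoCG*, 2019. arXiv:1903.08014.

[2] M. A. Bender and M. Farach-Colton. The LCA problem revisited. In *LATIN*, 2000.

[3] J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5, 1976.

[4] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[5] N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50, 2003.

[6] J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18, 1969.

[7] M. Grzegorczyk and D. Husmeier. Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Machine Learning*, 71, 2008.

[8] L. O. Hafner and A. Meligrana. Exact and efficient sampling from dynamic discrete distributions with finite-precision weights. arXiv:2506.14062, 2025.

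[9] J. Harviainen and M. Koivisto. Faster perfect sampling of Bayesian network structures. In *UAI*, 2024.

[10] M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. In *SWAT*, 2020. arXiv:2002.08475.

[11] J. Kuipers and G. Moffa. Partition MCMC for inference on acyclic digraphs. *Journal of the American Statistical Association*, 112, 2017.

[12] J. Kuipers, P. Suter, and G. Moffa. Efficient sampling and structure learning of Bayesian networks. *Journal of Computational and Graphical Statistics*, 31, 2022. arXiv:1803.07859.

[13] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30, 1983.

[14] T. Niinimäki and M. Koivisto. Treedy: A heuristic for counting and sampling subsets. In *UAI*, 2013.

[15] D. Nikzad and M. Koivisto. Generalizing Metropolis–Hastings for DAG sampling. arXiv:2610.30291, 2026.

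[16] D. Nikzad, A. Zhilkin, J. Harviainen, J. Kuipers, G. Moffa, and M. Koivisto. Scaling up Bayesian DAG sampling. arXiv:2510.25254, 2025.

[17] T. Talvitie, A. Vuoksenmaa, and M. Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In *UAI*, 2019.

[18] J. Viinikka, A. Hyttinen, J. Pensar, and M. Koivisto. Towards scalable Bayesian learning of causal DAGs. In *NeurIPS*, 2020. arXiv:2010.00684.

[19] F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
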